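\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}

\title{\LARGE\bf Rational Controllers for Bilinear Systems: A Converse Theorem and Topological Obstructions to Global Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a discrete-time bilinear system can be globally stabilized by a rational controller, in the sense of exponential input-to-state stability with bounded inputs. For every compact set of models, such as the set consistent with persistently exciting noisy data, we prove a converse theorem. If a continuous controller that is differentiable at the origin stabilizes the set, even a time-varying or adaptive one, then so does a periodic rational controller with finite memory. Next, we consider systems that have a controllable linearization and are contracted by some periodic input. For these, such a controller exists if and only if the origin can be continued through reachable periodic orbits to a stable one. With $n$ states and $m$ inputs, this holds for almost every system if $m>n$. For every $m\le n$, it fails on an open set of systems, which can be stabilized by switching but by no continuous controller. Finally, static rational feedback never stabilizes a single-input system whose drift matrix satisfies $\det(I-A)\le0$, although static continuous feedback can.
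\end{abstract}

\section{Introduction}\label{sec:1}
Bilinear systems are among the few nonlinear systems for which controllers with global guarantees can be computed from noisy data. They describe many physical processes \cite{mohler} and serve as Koopman surrogates for more general dynamics \cite{sattar}. In discrete time, global designs for them are often based on rational controllers and sum-of-squares (SOS) optimization. This approach was introduced for known models in \cite{vatani} and made robust in \cite{strasser}. Xie, Berberich, Str\"asser, and Allg\"ower \cite{xie} turned it into a min-max predictive controller for all models consistent with a noisy trajectory, and \cite{xie2} extends the set-membership design to Koopman models.

These works give sufficient conditions. If their SOS programs are infeasible, it is not known whether one should raise the degree, change the denominator, collect better data, or give up rational controllers. The degree condition of \cite{vatani} restricts the growth of a rational controller but does not decide whether one exists. The obstruction in \cite{hanna} concerns quadratic Lyapunov functions only.

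General nonlinear theory does not answer this question either. In discrete time, asymptotic controllability yields a stabilizing feedback, but possibly a discontinuous one \cite{kellett,meadows}. Even for uncertain linear systems, nonlinear dynamic feedback may be necessary, and \cite{shakouri} constructs it by switching. In continuous time, Coron showed that periodic feedback overcomes the obstructions to continuous static feedback \cite{brockett} for large classes of controllable systems \cite{coron92,coron95}. The system $x_{t+1}=2x_t+(1-x_t)u_t$ shows that discrete time is different. Each state can be steered to zero in two steps, but every input maps the state $1$ to $2$. Under any continuous controller that keeps the origin at rest, the image of $[0,1]$ therefore contains $[0,1]$ at all times.

In this paper, we determine what rational controllers can achieve. Robust stabilization means global exponential input-to-state stability with bounded inputs.
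\begin{itemize}
\item For any compact model set, periodic rational controllers with finite memory are as powerful as all continuous controllers that are differentiable at the origin. The denominator can always be a power of $1+\|z\|^2$, where $z$ collects the stored states (Theorem~\ref{thm:converse}).
\item Suppose that the linearization is controllable and that some periodic input contracts the system. Then such a controller exists if and only if a path of reachable periodic orbits joins the origin to a stable orbit (Theorem~\ref{thm:criterion}).
\item This path exists for almost every system if $m>n$. For each $m\le n$, there is an open set of stabilizable systems on which all continuous controllers fail, whatever their memory (Theorem~\ref{thm:threshold}).
\item A single-input system with $\det(I-A)\le0$ is not robustly stabilized by any static rational controller (Theorem~\ref{thm:odd}).
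\end{itemize}
These are existence results. We obtain neither a convex synthesis method nor bounds on the period and the degree.

Several of our tools have known origins. The use of trajectories that leave the origin and return to it follows Coron's return method \cite{coron92}. Moving slowly along a path of orbits is the quasi-static deformation of \cite{corontrelat}, and homotopies of control trajectories were studied in \cite{colonius}. Theorem~\ref{thm:odd} is a relative of the odd-number limitation of delayed feedback \cite{ushio}.

Section~\ref{sec:2} fixes the controller classes and stability notions. Section~\ref{sec:3} states and proves the four theorems. Section~\ref{sec:4} gives an example that separates static rational from static continuous feedback, and Section~\ref{sec:5} lists open problems.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|v\|_G^2=v^\top Gv$, and $e_j$ for the unit vectors. A matrix is Schur if its spectral radius is less than one. We set $\chi(s)=\min\{1,\max\{0,s\}\}$. The space $\R^d$ is embedded in the projective space $\mathbb{P}^d$ by $z\mapsto[1:z]$.

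\section{Problem Setup}\label{sec:2}
The systems under study are
\begin{equation}\label{sys}
\begin{aligned}
x_{t+1}&=f_\theta(x_t,u_t)+\omega_t,\\
f_\theta(x,u)&=Ax+Bu+\tilde B(u\otimes x),
\end{aligned}
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, noise $\omega_t$, and constant parameter $\theta=[A\ \,B\ \,\tilde B]$. With $M_\theta(u)=A+\tilde B(u\otimes I_n)$ and $E_\theta(x)=B+\tilde B(I_m\otimes x)$, we have
\[
f_\theta(x,u)=M_\theta(u)x+Bu=Ax+E_\theta(x)u .
\]
We drop the index $\theta$ when the system is fixed.

As in \cite{xie}, suppose that $T$ transitions $(x_i^d,u_i^d,x_{i+1}^d)$ have been recorded under noise with $\|\omega_i^d\|_G\le1$, where $G\succ0$. The consistent models form the set
\begin{equation}\label{Sigma}
\Sigma_d=\{\theta:\|x_{i+1}^d-f_\theta(x_i^d,u_i^d)\|_G\le1\ \text{for all }i\}.
\end{equation}
Let $Z$ be the matrix with columns $(x_i^d,u_i^d,u_i^d\otimes x_i^d)$. The data are persistently exciting if $Z$ has full row rank. For $\theta,\theta'\in\Sigma_d$, each column of $(\theta-\theta')Z$ has norm at most $2\lambda_{\min}(G)^{-1/2}$. For persistently exciting data, $\Sigma_d$ is therefore compact, with diameter at most
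\begin{equation}\label{diam}
\delta_d=2\sqrt{T}\,\lambda_{\min}(G)^{-1/2}\sigma_{\min}(Z)^{-1}.
\end{equation}

\begin{mydef}
A \emph{controller} is a sequence of maps $\kappa_t$ with $\kappa_t(0)=0$, applied as $u_t=\kappa_t(x_0,\dots,x_t)$. It is \emph{continuous}, or \emph{differentiable at the origin}, if every $\kappa_t$ is. It is \emph{periodic rational} if there are $P,\alpha\in\mathbb N$ and polynomial maps $p_0,\dots,p_{P-1}$ of degree at most $2\alpha$ such that, for $0\le t<P$ and all $j\ge0$,
\begin{equation}\label{rat}
u_{jP+t}=\frac{p_t(z)}{(1+\|z\|^2)^\alpha},\quad z=(x_{jP},\dots,x_{jP+t}).
\end{equation}
It is \emph{static rational} if $u_t=p(x_t)/d(x_t)$ with polynomials $p,d$ of any degree and $d>0$ on $\R^n$.
\end{mydef}

Continuous controllers include all time-varying, dynamic, and adaptive schemes that are built from continuous maps, start from a fixed internal state, and apply $u=0$ as long as the state has been zero. The feedback laws computed by the SOS program in \cite{xie} are static rational.

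\begin{mydef}
A controller \emph{robustly stabilizes} a set $\Sigma$ of models if there are $C\ge1$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{iss}
\|x_t\|\le C\lambda^t\|x_0\|+C\max_{s<t}\|\omega_s\|,\qquad\|u_t\|\le C
\end{equation}
for all $\theta\in\Sigma$, all $x_0$, all noise sequences, and all $t$. It is \emph{attractive} for $\theta$ if, without noise, $x_t\to0$ uniformly for $x_0$ in each compact set.
\end{mydef}

Attractivity is the weaker notion. For a continuous time-invariant closed loop, it follows from global asymptotic stability. To verify \eqref{iss}, we use the following fact, which is obtained by iterating the bounds over successive periods.

\begin{mylem}\label{lem:period}
Consider a controller with bounded inputs that is restarted every $P$ steps, and let $\bar\omega=\max_{s<P}\|\omega_s\|$. Suppose that there are $\varrho<1$ and $c$ such that
\[
\|x_P\|\le\varrho\|x_0\|+c\bar\omega,\qquad\|x_t\|\le c(\|x_0\|+\bar\omega)
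\]
for all $t\le P$, $\theta\in\Sigma$, $x_0$, and noise sequences. Then the controller robustly stabilizes $\Sigma$.
\end{mylem}

\section{Existence of Rational Controllers}\label{sec:3}
Section~\ref{sec:3.1} reduces the existence of rational controllers to that of continuous ones, and Section~\ref{sec:3.2} characterizes the latter. Section~\ref{sec:3.3} shows how the answer depends on the number of inputs. Static controllers are treated in Section~\ref{sec:3.4}.

\subsection{A Converse Theorem}\label{sec:3.1}
A bounded rational function has the same limit at both ends of each line. A continuous controller need not have this symmetry, so it cannot simply be approximated on the whole state space. Nor can we average its values at $x$ and $-x$, since stabilizing inputs do not form a convex set. The following theorem shows that the symmetry can be enforced over a long period. The idea is to average in each part of the period only on a thin set of initial states, and to put these sets in general position.

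\begin{mythm}\label{thm:converse}
For every compact set $\Sigma$ of models, the following are equivalent.
\begin{enumerate}[i)]
\item Some continuous controller that is differentiable at the origin robustly stabilizes $\Sigma$.
\item Some periodic rational controller robustly stabilizes a neighborhood of $\Sigma$.
\end{enumerate}
\end{mythm}
\begin{proof}
Clearly, ii) implies i). Let $\kappa$ be as in i), with constants $C,\lambda$. Every finite state sequence occurs for a suitable noise, so $\|\kappa_t\|\le C$ everywhere. Part~I derives three contracting laws from $\kappa$. Part~II combines them into a controller that is continuous on projective space, and Part~III approximates this controller.

\textbf{Part I: }Fix $N$ with $C\lambda^N\le\frac14$, and let
\[
R=\max\{1,\ 8C^2\max\nolimits_{\Sigma}\|B\|\}.
\]
A \emph{block} is a noise-free trajectory $y_0,\dots,y_N$ of some $\theta\in\Sigma$ with inputs bounded by $C$. By compactness, there is $\Gamma\ge1$ such that every block with $\|y_0\|\ge1$ satisfies $\|y_N\|\le\Gamma\|y_0\|$. For $y=(y_0,\dots,y_t)$ with $y_0\ne0$, define
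\[
\kappa_t^\pm(y)=\kappa_t(\pm Ry/\|y_0\|).
\]
A block generated by $\kappa$ satisfies $\|y_N\|\le\frac14\|y_0\|$. Consider a block generated by $\kappa^\pm$ with $\|y_0\|\ge R$. Let $c=\pm R/\|y_0\|$ and $y_t'=cy_t$. Then $u_t=\kappa_t(y_0',\dots,y_t')$ and
\[
y'_{t+1}=f_\theta(y_t',u_t)+(c-1)Bu_t .
\]
The last term is a noise of norm at most $2C\|B\|$, so \eqref{iss} gives $\|y_N'\|\le R/4+R/4$. Hence, each of the laws $\kappa,\kappa^+,\kappa^-$ yields
\begin{equation}\label{half}
\|y_N\|\le\tfrac12\|y_0\|\quad\text{if }\|y_0\|\ge R .
\end{equation}

\textbf{Part II: }Choose $L$ with $\Gamma^n2^{n-L}\le\frac12$ and let $P=LN$. Choose $h_1,\dots,h_L\in\R^n$ such that any $n$ of them are linearly independent. By compactness, there is $\delta>0$ such that each unit vector $v$ satisfies $|h_j^\top v|<\delta$ for at most $n-1$ indices $j$. Choose $\Gamma_1\ge1$ such that every noise-free trajectory with $\theta\in\Sigma$ and inputs bounded by $C$ satisfies
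\begin{equation}\label{growth}
\|(x_0,\dots,x_t)\|\le\Gamma_1(1+\|x_0\|),\qquad t\le P .
\end{equation}
Let $\eta=1/(8\Gamma_1)$ and $R_1=4\Gamma_1R$.

We divide the period into blocks $j=1,\dots,L$. At step $t$ of block $j$, let $y=(y_0,\dots,y_t)$ be the states of this block, and let $z$ collect all states since $x_0$. We apply the input
\begin{equation}\label{mu}
\begin{aligned}
\mu(z)={}&(1-a_j)\kappa_t(y)\\
&+a_jb_j\big(c_j\kappa_t^+(y)+(1-c_j)\kappa_t^-(y)\big)
\end{aligned}
\end{equation}
with the weights
\begin{gather*}
a_j=\chi(\|x_0\|-R_1-j),\qquad b_j=\chi\Big(\frac{\|y_0\|}{\eta\|x_0\|}-1\Big),\\
c_j=\chi\Big(\frac12+\frac{h_j^\top x_0}{2\delta\|x_0\|}\Big).
\end{gather*}
The second line of \eqref{mu} is read as zero if $a_j=0$ or $b_j=0$. Thus, $\mu$ is continuous and bounded by $C$.

We claim that, without noise,
\begin{equation}\label{contr}
\|x_P\|\le\tfrac12\|x_0\|\quad\text{for all }x_0\text{ and all }\theta\in\Sigma .
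\end{equation}
If $\|x_0\|\le R_1$, all blocks use $\kappa$, and \eqref{contr} holds. Now let $\|x_0\|>R_1$. If some block starts with $\|y_0\|\le2\eta\|x_0\|$, then \eqref{growth}, applied from the start of this block, gives
\[
\|x_P\|\le\Gamma_1+\tfrac14\|x_0\|\le\tfrac12\|x_0\|.
\]
Otherwise, every block has $b_j=1$ and $\|y_0\|>R$. We have $0<a_j<1$ for at most one $j$, and $0<c_j<1$ for at most $n-1$ indices $j$. Each remaining block uses exactly one of the laws $\kappa,\kappa^+,\kappa^-$. By \eqref{half}, $\|x_P\|\le\Gamma^n2^{n-L}\|x_0\|$, which proves \eqref{contr}.

For $\|x_0\|\ge R_1+L+1$, the value $\mu(z)$ depends only on the line through $z$. Indeed, $a_j=1$, the other terms are invariant under positive scaling, and $z\mapsto-z$ exchanges both $c_j$ with $1-c_j$ and $\kappa^+_t$ with $\kappa^-_t$. Define
\[
\tilde\mu(z)=\chi\Big(6\Gamma_1^2\,\frac{1+\|x_0\|^2}{1+\|z\|^2}-1\Big)\mu(z).
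\]
By \eqref{growth}, the first factor equals one along noise-free trajectories, so \eqref{contr} also holds for $\tilde\mu$. This factor is continuous on the projective space $\mathbb P^d$ of $z\in\R^d$. It vanishes near the points at infinity whose $x_0$-component is zero. Near all other points at infinity, $\mu$ depends only on the line through $z$. Hence, $\tilde\mu$ extends continuously to $\mathbb P^d$. Near $z=0$, it equals $\kappa_t(y)$, so it is differentiable at $0$.

\textbf{Part III: }The map $\psi(z)=(z,\|z\|^2)/(1+\|z\|^2)$ is continuous on $\mathbb P^d$ and vanishes only at $z=0$. With $F_0=[D\tilde\mu(0)\ \ 0]$, define
\[
F=F_0+(\tilde\mu-F_0\psi)\psi^\top/\|\psi\|^2,\qquad F(0)=F_0 .
\]
Then $\tilde\mu=F\psi$, and $F$ is continuous on $\mathbb P^d$ because $\tilde\mu$ is differentiable at $0$. There is one such $F$ for each of the $P$ steps.

Consider the noise-free closed loop with $u=F'\psi$ for arbitrary continuous maps $F'$ on these projective spaces. Write $\rho=\|x_0\|$, $\xi_t=x_t/\rho$, and $\zeta=z/\rho$. Then
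\[
\xi_{t+1}=M_\theta(F'\psi)\xi_t+BF'\,\frac{(\zeta,\rho\|\zeta\|^2)}{1+\rho^2\|\zeta\|^2},
\]
where $F'$ and $\psi$ are evaluated at $[1:\rho\zeta]$. Since $\|\zeta\|\ge1$, the right-hand side extends continuously to $\rho\in[0,\infty]$. Therefore, $\xi_P$ is jointly continuous in $(\theta,\rho,\xi_0)$ and in $F'$ with the supremum norm. For $F'=F$, we have $\|\xi_P\|\le\frac12$ on the compact set given by $\theta\in\Sigma$, $\rho\in[0,\infty]$, and $\|\xi_0\|=1$. Consequently, $\|x_P\|\le\frac34\|x_0\|$ for all $\theta$ in a compact neighborhood $\Sigma'$ of $\Sigma$ and all $F'$ close enough to $F$.

The functions $q(z)/(1+\|z\|^2)^\alpha$ with $\alpha\in\mathbb N$ and $\deg q\le2\alpha$ form an algebra that contains the constants and separates the points of $\mathbb P^d$. By the Stone--Weierstrass theorem, we can take the entries of $F'$ in this algebra. Then $F'\psi$ has the form \eqref{rat}. It is bounded, vanishes at $0$, and has a derivative of order $1/(1+\|z\|)$. Since $\|E_\theta(x_t)\|$ is of order $1+\|z\|$, each map $z\mapsto f_\theta(x_t,F'(z)\psi(z))$ is globally Lipschitz, uniformly on $\Sigma'$. The bounds of Lemma~\ref{lem:period} follow with $\varrho=\frac34$.
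\end{proof}

\begin{remark}
Theorem~\ref{thm:converse} applies to $\Sigma_d$ for any persistently exciting data, however large the noise bound. It uses no quadratic Lyapunov function and no relaxation of $\Sigma_d$. Thus, data that are informative \cite{waarde} for any controller as in i) are also informative for the class \eqref{rat}.
\end{remark}

\subsection{An Existence Criterion}\label{sec:3.2}
We now fix one system. A \emph{word} is a finite input sequence $\w=(u_0,\dots,u_{p-1})$, and $\w^q$ is its $q$-fold repetition. Without noise, $\w$ maps $x$ to
\[
\varphi_\w(x)=\Phi_\w x+\varphi_\w(0),\qquad\Phi_\w=M(u_{p-1})\cdots M(u_0).
\]
We call $\w$ \emph{stable} if $\Phi_\w$ is Schur, and a \emph{loop} if $\varphi_\w(0)=0$. A \emph{periodic orbit} is a pair $(x,\w)$ with $\varphi_\w(x)=x$. It is \emph{reachable} if the Jacobian of $\varphi_\w(x)$ with respect to $\w$ has rank $n$. A path of words or orbits is a continuous family with a fixed length $p$, parametrized by $s\in[0,1]$.

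\begin{assum}\label{as}
The pair $(A,B)$ is controllable, and there is a stable word.
\end{assum}

The second condition holds, for instance, if $M(u)$ is Schur for one constant input $u$. The periodic orbit of the stable word may be far from the origin. The following theorem shows that the existence of a controller on all of $\R^n$ is then decided by a single curve.

\begin{mythm}\label{thm:criterion}
Under Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}[a)]
\item There is an attractive continuous controller.
\item Some periodic rational controller robustly stabilizes a neighborhood of $\theta$.
\item Some path of loops joins a zero word to a stable loop.
\item Some path of reachable periodic orbits joins $(0,0)$ to a periodic orbit with a stable word.
\end{enumerate}
\end{mythm}
\begin{proof}
Clearly, b) implies a). We prove a)$\,\Rightarrow\,$c), c)$\,\Rightarrow\,$b), and c)$\,\Leftrightarrow\,$d).

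\textbf{Part I, a)$\,\Rightarrow\,$c): }Let $\w$ be a stable word of length $p$, and let $q\in\mathbb N$. Consider the words
\[
(0,\dots,0,\,s\w,\,\w^j),\qquad s\in[0,1],\quad j=0,\dots,q-1,
\]
padded with leading zeros to length $qp$. Traversed for increasing $j$, they form a path $\mathbf v$ from the zero word to $\w^q$. They steer the origin to the points $\varphi_{\w^j}(\varphi_{s\w}(0))$. Since $\Phi_\w$ is Schur, these points lie in a compact ball $\mathcal X$ that does not depend on $q$.

By controllability and the implicit function theorem, every $y$ in a neighborhood $V$ of $0$ is steered to $0$ by a word of length $n$ that depends continuously on $y$ and vanishes for $y=0$. The controller in a) maps $\mathcal X$ into $V$ at some fixed time, and its inputs are continuous functions of the initial state. Concatenation gives a continuous family of words $\mathbf r(y)$, $y\in\mathcal X$, with $\mathbf r(0)=0$ and $\varphi_{\mathbf r(y)}(y)=0$.

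The words $(\mathbf v,\mathbf r(\varphi_{\mathbf v}(0)))$ form a path of loops that starts at the zero word. The matrix $\Phi$ of its last word has norm at most $\max_{\mathcal X}\|\Phi_{\mathbf r(y)}\|\,\|\Phi_\w^q\|$. This is less than one for large $q$.

\textbf{Part II, c)$\,\Rightarrow\,$b): }Choose $K$ with $(A+BK)^n=0$. Let $k(y)=Ky/(1+\|y\|^2)$ and $g(y)=f(y,k(y))$. The map $g$ is smooth and globally Lipschitz, and its $n$-th iterate $g^n$ has zero derivative at $0$. Hence, there is $C_0$ with
\[
\|g^n(y)\|\le C_0\min\{\|y\|,\|y\|^2\}.
\]
Let $\w(s)$ be the path in c). After replacing $\w(s)$ by $\w(s)^q$, we may assume $\|\Phi_{\w(1)}\|\le1/(2C_0)$. Let $C_1=\max_s\|\Phi_{\w(s)}\|$, and choose $r>0$ with $C_0C_1^2r\le\frac12$.

In each period, we apply the word $\w(s)$ with
\begin{equation}\label{sched}
s=\chi(2\|x_0\|/r-1),
\end{equation}
followed by $n$ steps of the feedback $k$. Since $\w(s)$ is a loop, the noise-free state at the end of the period is $g^n(\Phi_{\w(s)}x_0)$. If $\|x_0\|\ge r$, its norm is at most $C_0\|\Phi_{\w(1)}\|\|x_0\|\le\frac12\|x_0\|$. If $\|x_0\|\le r$, its norm is at most $C_0C_1^2\|x_0\|^2\le\frac12\|x_0\|$.

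The inputs are bounded, and $\w(s)=0$ for $\|x_0\|\le r/2$. Thus, the noise-free states within the period are of order $\|x_0\|$. Noise changes them by $O(\bar\omega)$, because the first phase is affine with bounded matrices and $g$ is Lipschitz. By Lemma~\ref{lem:period}, this controller robustly stabilizes $\{\theta\}$. It is continuous and differentiable at the origin, so Theorem~\ref{thm:converse} gives b).

\textbf{Part III, c)$\,\Leftrightarrow\,$d): }Given c), append $n$ zero inputs to $\w(s)^q$. With $x=0$, this is a path of periodic orbits. They are reachable, since the Jacobian with respect to the last $n$ inputs is the controllability matrix of $(A,B)$. For large $q$, the matrix $A^n\Phi_{\w(1)}^q$ is Schur.

Conversely, let $(x(s),\w(s))$ be a path as in d), with Jacobians $J(s)$. Apply the implicit function theorem to
\[
\varphi_{\w(s)+J(s)^\top\xi}(x(s))=x(s'),
\]
with the unknown $\xi\in\R^n$. By compactness, there is $\ell\in\mathbb N$ and, for $|s-s'|\le1/\ell$, a continuous family of words $\w(s,s')$ that steer $x(s)$ to $x(s')$, with $\w(s,s)=\w(s)$. For $\sigma\in[0,1]$, use these words to pass through the points $x(j\sigma/\ell)$, $j=0,\dots,\ell$. Then apply $\w(\sigma)^q$, and return through the same points in reverse order. This defines a path of loops that is zero for $\sigma=0$. For $\sigma=1$, its matrix $\Phi$ has norm at most $c\|\Phi_{\w(1)}^q\|$, where $c$ does not depend on $q$. It is Schur for large $q$.
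\end{proof}

\begin{remark}\label{rem:switch}
The stable word in Assumption~\ref{as} is used only in Part~I. If $(A,B)$ is controllable and a stable loop is available but no path, we can replace \eqref{sched} by a switch between this loop for $\|x_0\|\ge r$ and the zero word for $\|x_0\|<r$. The estimates in Part~II show that this discontinuous controller is robustly stabilizing. The path is thus exactly what continuity requires in addition.
\end{remark}

For a fixed length $p$, conditions c) and d) are connectivity questions for semialgebraic sets, which are decidable \cite{bpr}. Condition d) holds in particular if a path of equilibria with controllable linearizations joins the origin to an equilibrium with $M(u)$ Schur. The next result follows from Theorem~\ref{thm:criterion} and \eqref{diam}, since the true system belongs to $\Sigma_d$.

\begin{mycor}
Let the true system satisfy Assumption~\ref{as}. If d) holds, there are $\delta>0$ and a periodic rational controller that robustly stabilizes $\Sigma_d$ for all persistently exciting data with $\delta_d\le\delta$. If d) fails, then for no data is there a continuous controller that is attractive for all models in $\Sigma_d$.
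\end{mycor}

\subsection{The Number of Inputs}\label{sec:3.3}
Noisy data generally leave a neighborhood of models undecided, so it matters whether the criterion can fail on an open set. The following theorem gives the exact range of dimensions in which this happens.

\begin{mythm}\label{thm:threshold}
Let $n,m\ge1$.
\begin{enumerate}[i)]
\item If $m>n$, then almost every $\theta$ satisfies Assumption~\ref{as} and the conditions of Theorem~\ref{thm:criterion}.
\item If $m\le n$, there is a nonempty open set of systems that satisfy Assumption~\ref{as} and are robustly stabilized by the switching controller of Remark~\ref{rem:switch}, but have no attractive continuous controller.
\end{enumerate}
\end{mythm}
\begin{proof}
Part~I proves i). Part~II constructs the systems in ii) and stabilizes them. Part~III excludes continuous controllers.

\textbf{Part I: }Let $\mathcal R=\{x:\operatorname{rank}E(x)=n\}$. The map $(B,x)\mapsto E(x)$ is a submersion, and the matrices of each rank below $n$ form a manifold of codimension at least $m-n+1\ge2$. By the transversality theorem \cite{gp}, $\mathcal R$ is path-connected for almost every $\theta$.

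Define $\w=(u^1,\dots,u^n)$ recursively by
\[
M(u^j)v_j=0,\qquad v_j=M(u^{j-1})\cdots M(u^1)e_j,
\]
where only the first $n$ entries of $u^j$ may be nonzero. If these $n$ linear systems are nonsingular, then $\Phi_\w=0$. In this case, $\w$ and the states of its periodic orbit are rational functions of $\theta$. We also require that these states and the origin lie in $\mathcal R$.

All these conditions hold outside a proper algebraic set as soon as they hold for one $\theta$. Take $A=\operatorname{diag}(1,\dots,n)$, let the first $n$ square blocks of $\tilde B$ be $I,S,\dots,S^{n-1}$ with the cyclic shift $S$, and let $B$ have rank $n$ and a zero first column. Then $v_j$ is a nonzero multiple of $e_j$, the linear systems are nonsingular, and $u^j=-je_1$. The orbit stays at the origin, where $E=B$. This is the required $\theta$.

For almost every $\theta$, we can thus join the origin to each state of the orbit by a path $x_t(s)$ in $\mathcal R$, where $t=0,\dots,n-1$ and $x_n=x_0$. With $E_t=E(x_t(s))$ and its pseudoinverse $E_t^\dagger$, the inputs
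\[
u_t(s)=E_t^\dagger\big(x_{t+1}(s)-Ax_t(s)\big)+s(I-E_t^\dagger E_t)u^{t+1}
\]
define a path as in d). Moreover, $(A,B)$ is controllable because $B$ has rank $n$.

\textbf{Part II: }Let $\Lambda=\operatorname{diag}(1,\Lambda')$, where $\Lambda'$ is diagonal with distinct entries that are at least $10$. Let $b=(n,1,\dots,1)$. For parameters $\tau_0>2$ and $\varepsilon\in(0,1)$, write $\tau=\tau_0+u_1$ and $\nu=(u_2,\dots,u_m,0,\dots,0)\in\R^{n-1}$. Consider
\begin{equation}\label{bad}
y_+=\Lambda\begin{bmatrix}\tau-\varepsilon&\nu^\top\\ \nu&\tau I\end{bmatrix}y-\tau b .
\end{equation}
Let $\bar y$ be the equilibrium for $u=0$. In the coordinate $x=y-\bar y$, this is a system $\theta_0$ of the form \eqref{sys}. Split $y=(y_1,y')\in\R\times\R^{n-1}$ and define the cone
\[
\mathcal K=\{y:\|y'\|\le3y_1\}.
\]
We have $\bar y_1\ge n$, and all other entries of $\bar y$ lie in $(0,1]$. Thus, both $b$ and $\bar y$ belong to the interior of $\mathcal K$.

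To choose $\tau_0$ and $\varepsilon$, first put $\varepsilon=0$ and $\nu=0$. The inputs $\tau^{(1)},\dots,\tau^{(n)}$ then steer $y=0$ to
\[
-\textstyle\sum_{k=0}^{n-1}\gamma_k\Lambda^kb,\qquad\gamma_k=\tau^{(n)}\tau^{(n-1)}\cdots\tau^{(n-k)}.
\]
The vectors $\Lambda^kb$ form a basis, and the map from the inputs to $(\gamma_k)$ is a diffeomorphism of $(\R\setminus\{0\})^n$. The characteristic polynomial of $\Lambda$ has no zero coefficient, since its roots are positive. By the Cayley--Hamilton theorem, all coordinates of $\Lambda^{-1}b$ in this basis are nonzero. The same holds for $\bar y=(\Lambda-I/\tau_0)^{-1}b$ if $\tau_0$ is large, and we fix such a $\tau_0$. Then $y=0$ can be steered to $\bar y$ with a Jacobian of rank $n$. Moreover, $A$ is diagonal with distinct entries, and the first column $\bar y/\tau_0$ of $B$ has no zero entry. Hence, $(A,B)$ is controllable. Both properties persist for a small $\varepsilon>0$, which we now fix.

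The constant input $u^*$ with $\tau=0$ and $\nu=0$ gives the Schur matrix $M(u^*)=-\varepsilon e_1e_1^\top$ and the equilibrium $y=0$. For every $\theta$ near $\theta_0$, the input $u^*$ therefore drives the origin $x=0$ into a fixed small neighborhood of $y=0$ and keeps it there. By the implicit function theorem, a bounded word of length $n$ returns the state from there to $x=0$. If $u^*$ is held long enough, the resulting loop is stable. Hence, Assumption~\ref{as} holds and Remark~\ref{rem:switch} applies.

\textbf{Part III: }In the coordinate $y=x+\bar y$, any system $\theta$ reads $y_+=M_\theta(u)y-d_\theta(u)$, where $d_\theta$ is affine and $d_{\theta_0}(u)=\tau b$. On the closed set
\[
\mathcal U=\{u:\tau\ge\varepsilon/2,\ \|\nu\|\le2\tau\},
\]
the ratio $(1+\|u\|)/\tau$ is bounded. Hence, $M_\theta/\tau$ and $d_\theta/\tau$ are bounded on $\mathcal U$ and converge uniformly as $\theta\to\theta_0$. For $\theta$ near $\theta_0$ and $u\in\mathcal U$, write
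\begin{gather*}
\frac{M_\theta(u)}{\tau}=\begin{bmatrix}a&r^\top\\ c&D\end{bmatrix},\qquad\Delta=a-r^\top D^{-1}c,\\
\Omega=\begin{bmatrix}1\\-D^{-1}c\end{bmatrix}\begin{bmatrix}1&-r^\top D^{-1}\end{bmatrix}+\Delta\begin{bmatrix}0&0\\0&D^{-1}\end{bmatrix}.
\end{gather*}
Multiplying out gives $\Omega M_\theta(u)/\tau=\Delta I$.

For $\theta=\theta_0$ and $\bar\nu=\nu/\tau$, we have $D=\Lambda'$, $r=D^{-1}c=\bar\nu$, and $\Delta=1-\varepsilon/\tau-\|\bar\nu\|^2$. Thus, $\Delta>0$ at $u=0$, and $\Delta\le-1$ on the boundary of $\mathcal U$. Where $\Delta\ge0$, we have $\|\bar\nu\|\le1$ and $\Delta\le1$. There, each $y\in\mathcal K$ satisfies $\|D^{-1}y'\|\le0.3y_1$, and hence
\[
(\Omega y)_1\ge0.7y_1,\qquad\|(\Omega y)'\|\le(\Omega y)_1+0.3y_1\le2(\Omega y)_1 .
\]
These inequalities have uniform margins. For all $\theta$ near $\theta_0$, the set $\mathcal U_\theta=\{u\in\mathcal U:\Delta>0\}$ is therefore open and contains $0$. On its closure, $\Delta\ge0$, $d_\theta(u)\in\operatorname{int}\mathcal K$, and $\Omega$ maps $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$.

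Let $u$ lie in the closure of $\mathcal U_\theta$, and suppose that $y_+\in\mathcal K$. Then
\[
\Delta\,y=\Omega\big(y_++d_\theta(u)\big)/\tau\in\operatorname{int}\mathcal K .
\]
In particular, $\Delta\ne0$. We have shown that
\begin{equation}\label{back}
u\in\overline{\mathcal U_\theta},\ \ y_+\in\mathcal K\quad\Longrightarrow\quad u\in\mathcal U_\theta,\ \ y\in\mathcal K .
\end{equation}

Suppose that $\theta$ has an attractive continuous controller. Consider the noise-free trajectories with initial states $y(s)=(1-2s)\bar y$, $s\in[0,1]$, and inputs $u_t(s)$. At some time $t^*$, all of them lie in $\mathcal K$, which is a neighborhood of $\bar y$. Let
\[
\mathcal S=\{s\in[0,1]:u_t(s)\in\mathcal U_\theta\text{ for all }t<t^*\}.
\]
This set is open in $[0,1]$ and contains $0$. Applying \eqref{back} backward from time $t^*$ shows that every $s$ in its closure belongs to $\mathcal S$ and satisfies $y(s)\in\mathcal K$. Hence, $\mathcal S=[0,1]$ and $-\bar y=y(1)\in\mathcal K$, a contradiction.
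\end{proof}

\subsection{Static Rational Controllers}\label{sec:3.4}
The controllers in Theorem~\ref{thm:converse} use a clock. The following theorem shows that static rational controllers face an additional obstruction. It covers every single-input system whose matrix $A$ has an odd number of real eigenvalues greater than one, counted with multiplicity.

\begin{mythm}\label{thm:odd}
If $m=1$ and $\det(I-A)\le0$, then no static rational controller robustly stabilizes \eqref{sys}.
\end{mythm}
\begin{proof}
Suppose that $u=k(x)$ is such a controller. By \eqref{iss}, $k$ is bounded, and $A+BK$ is Schur for $K=Dk(0)$. In particular, $\det(I-A-BK)>0$. The constant noise $x-f(x,k(x))$ keeps the state at $x$. Letting $t\to\infty$ in \eqref{iss} gives
\begin{equation}\label{gain}
\|x\|\le C\|x-f(x,k(x))\|\quad\text{for all }x .
\end{equation}
The determinant takes negative values near every singular matrix. We can thus choose $A'$ with $\|A'-A\|\le1/(2C)$, $\det(I-A')<0$, and $\det(I-A'-BK)>0$. Define
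\[
x(u)=(I-A'-u\tilde B)^{-1}Bu,\qquad g(u)=u-k(x(u)).
\]
Both are rational functions of $u\in\R$. Since $k$ is bounded, $g$ has no real poles, even where $x(u)$ has one, and $g(u)\to\infty$ as $u\to\infty$. Furthermore, $g(0)=0$ and
\[
g'(0)=1-K(I-A')^{-1}B=\frac{\det(I-A'-BK)}{\det(I-A')}<0 .
\]
Hence, $g(u^*)=0$ for some $u^*>0$. For $u\ne u^*$ near $u^*$ and $x=x(u)$, we have
\[
x-f(x,k(x))=(A'-A)x+g(u)(B+\tilde Bx).
\]
By \eqref{gain}, $\frac12\|x\|\le C|g(u)|(\|B\|+\|\tilde B\|\|x\|)$. Thus, $x(u)\to0$ as $u\to u^*$. It follows that $g(u^*)=u^*-k(0)=u^*>0$, a contradiction.
\end{proof}

\begin{remark}
The SOS program of \cite{xie} certifies a quadratic Lyapunov inequality for all states and noise values, which implies the state bound in \eqref{iss}. If $m=1$ and $\tilde B$ is invertible, this bound forces $k$ to be bounded. Hence, no degree and no denominator yields such a certificate once $\Sigma_d$ contains a single-input model with $\det(I-A)\le0$ and invertible $\tilde B$. The scalar temperature model in \cite{xie}, where $A=1$, is of this type, so guarantees for it can only be regional.
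\end{remark}

\section{Example}\label{sec:4}
We show that Theorem~\ref{thm:odd} is a limitation of rational functions, and not merely of static feedback. Consider the system with state $x=(p,q)$ and dynamics
\begin{equation}\label{ex}
p_+=2q+(1-q)u,\qquad q_+=(2+u)p .
\end{equation}
Here $\det(I-A)=-3$, so no static rational controller is robustly stabilizing. On the other hand, $(A,B)$ is controllable, and substitution shows that
\[
\w(\sigma)=\Big(\sigma,\ 0,\ \frac{-4\sigma}{1-2\sigma}\Big),\qquad\sigma\in[-2,0],
\]
is a path of loops. The matrix $\Phi_{\w(-2)}$ is antidiagonal and singular, hence nilpotent. By Theorem~\ref{thm:criterion}, a periodic rational controller robustly stabilizes a neighborhood of \eqref{ex}.

There is also a static continuous controller. Let $h(q)=-2q/(1-q)$ for $q\le\frac12$ and $h(q)=-2$ for $q\ge\frac12$. Define
\[
k(p,q)=-2+(h(q)+2)\,\chi\Big(2-\frac{16p}{1+|q|}\Big).
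\]
Then $-2\le k\le h(q)<2$, and $k=h(q)$ near the origin. Let $\mathcal Q=\{p\le0,\ q\le\frac12\}$. Without noise, the closed loop has the following properties.
\begin{itemize}
\item If $q\le\frac12$, then $p_+\le0$. The next state lies in $\mathcal Q$ or has $q_+>\frac12$.
\item If $q\ge\frac12$, the next state is $(4q-2,0)$.
\item If $q=0$ and $p\ge0$, then $p_+\le0$ and $q_+\le\frac14$, so the next state lies in $\mathcal Q$.
\item On $\mathcal Q$, we have $p_+=0$ and $q_+\le0$, and the following state is $0$.
\end{itemize}
Thus, $x_5=0$ for every $x_0$.

To verify \eqref{iss}, note that $|k(x)|\le\min\{2,c\|x\|\}$ for some $c$. Hence, $\|x_t\|=O(\|x_0\|+\bar\omega)$ for $t\le5$. By Lemma~\ref{lem:period}, it suffices to show that $\|x_5\|\le\frac12\|x_0\|$ whenever $\bar\omega/\|x_0\|$ is small enough. Otherwise, there is a sequence of counterexamples with $\bar\omega/\|x_0\|\to0$. After passing to a subsequence, $\|x_0\|\to\rho\in[0,\infty]$, and the inputs and the scaled states $x_t/\|x_0\|$ converge.

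If $0<\rho<\infty$, the limit is a scaled noise-free trajectory. If $\rho=0$, it follows the linearized closed loop, which is nilpotent. If $\rho=\infty$, it satisfies
\[
p_+=(2-u)q,\qquad q_+=(2+u)p,\qquad|u|\le2 .
\]
Here $u=-2$ if $q>0$ or if $q=0<p$, and $u=2$ if $q<0$ and $p\le0$. Every state outside the quadrant $\{p>0>q\}$ then reaches $0$ within two steps, and this quadrant is left in one step. In all three cases, the limit vanishes at time $5$, which is a contradiction.

Hence, $k$ is robustly stabilizing, continuous, and smooth near the origin. The rational controller in Theorem~\ref{thm:converse} can therefore not be chosen static in general, even if the original controller is static.

\section{Conclusion}\label{sec:5}
For discrete-time bilinear systems with a compact model set, periodic rational controllers with finite memory achieve robust stabilization whenever a continuous controller that is differentiable at the origin does. Under Assumption~\ref{as}, such controllers exist exactly when the origin can be continued to a stable periodic orbit. This fails on open sets precisely when $m\le n$, and then switching is unavoidable. Static rational controllers are strictly weaker than both periodic rational and static continuous ones. It remains open to find a criterion for systems without a stable word, to characterize static rational stabilizability, and to compute the controllers of Theorem~\ref{thm:converse} by convex optimization.

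\begin{thebibliography}{99}
\bibitem{mohler} R.~R. Mohler, \emph{Bilinear Control Processes}. Academic Press, 1973.
\bibitem{sattar} Y.~Sattar, Y.~Jedra, R.~Str\"asser, F.~Allg\"ower, M.~Fazel, and S.~Dean, ``Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems,'' arXiv:2609.22338, 2026.
\bibitem{vatani} M.~Vatani, M.~Hovd, and S.~Olaru, ``Control design and analysis for discrete time bilinear systems using sum of squares methods,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.
\bibitem{strasser} R.~Str\"asser, J.~Berberich, and F.~Allg\"ower, ``Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency,'' arXiv:2411.03875, 2024.
\bibitem{xie} Y.~Xie, J.~Berberich, R.~Str\"asser, and F.~Allg\"ower, ``Bilinear data-driven min-max MPC: Designing rational controllers via sum-of-squares optimization,'' arXiv:2504.04870, 2025.
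\bibitem{xie2} Y.~Xie, Z.~Xiong, J.~Berberich, A.~Papachristodoulou, and F.~Allg\"ower, ``A Koopman set-membership approach for nonlinear data-driven control with stability guarantees,'' arXiv:2606.01378, 2026.
\bibitem{hanna} S.~L.~N.~A. Hanna, N.~Hoischen, S.~Hirche, and A.~Lederer, ``On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems,'' arXiv:2604.09267, 2026.
\bibitem{kellett} C.~M. Kellett and A.~R. Teel, ``Discrete-time asymptotic controllability implies smooth control-Lyapunov function,'' \emph{Systems Control Lett.}, vol.~52, pp.~349--359, 2004.
\bibitem{meadows} E.~S. Meadows, M.~A. Henson, J.~W. Eaton, and J.~B. Rawlings, ``Receding horizon control and discontinuous state feedback stabilization,'' \emph{Int. J. Control}, vol.~62, pp.~1217--1229, 1995.
\bibitem{shakouri} A.~Shakouri, M.~Heidema, and H.~J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
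\bibitem{brockett} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.
\bibitem{coron92} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol.~5, pp.~295--312, 1992.
\bibitem{coron95} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~804--833, 1995.
\bibitem{corontrelat} J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~549--569, 2004.
\bibitem{colonius} F.~Colonius, E.~Kizil, and L.~A.~B. San Martin, ``Covering space for monotonic homotopy of trajectories of control systems,'' \emph{J. Differential Equations}, vol.~216, pp.~324--353, 2005.
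\bibitem{ushio} T.~Ushio, ``Limitation of delayed feedback control in nonlinear discrete-time systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~43, pp.~815--816, 1996.
\bibitem{waarde} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Automat. Control}, vol.~65, pp.~4753--4768, 2020.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.
\bibitem{gp} V.~Guillemin and A.~Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.
\end{thebibliography}
\end{document}
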